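# The Exact Storage Cost of Deterministic Asynchrony for Linear Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progressive hedging and its randomized variants minimize a sum of $n$ convex functions by combining proximal subproblem solutions linearly, and they store $O(n)$ vectors. Projective hedging has comparable storage and converges along every sufficiently fair order of the subproblems, but its coordination step is nonlinear. We determine what this guarantee costs a linear method. Suppose that $n\ge2$ subproblems are divided among $r$ workers. An activated worker solves each of its subproblems once and updates the memory using fixed scalar coefficients, with no counters or other control state. We prove that if such a method converges from every starting point along every periodic order containing all the workers, then it stores at least $r(n-1)$ vectors. This holds even if it need only solve two-stage convex quadratic programs with at most three first-stage variables. We also give a method that stores exactly $r(n-1)$ vectors. It converges on every finite-dimensional convex problem having a primal-dual solution, provided that delays and gaps between activations are bounded, and it does not need to know the bounds. With one subproblem per worker, the minimum storage is therefore $n(n-1)$ vectors, compared with $n-1$ for synchronous methods.

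## 1 Introduction

Progressive hedging (PH), due to Rockafellar and Wets [20], solves a convex stochastic program by decomposing it into its $n$ scenarios. For a two-stage problem, its iteration may be arranged as follows:

1. Form a linear combination of the stored vectors for each scenario.
2. Solve that scenario with a quadratic penalty for deviating from this combination.
3. Replace the stored vectors by linear combinations of themselves and the new solutions.

The coefficients do not depend on the scenario cost functions or on the iterates, and $n$ stored vectors are enough.

There are two established ways to avoid solving every scenario at every iteration. The randomized PH methods of Bareilles et al. [1] keep the linear form and the storage of PH, but their guarantee is almost sure convergence under random selection of the scenarios. The asynchronous projective hedging (APH) method of Eckstein, Watson, and Woodruff [11] converges along every schedule with bounded delays and bounded gaps between visits to a scenario, without using the bounds. It also stores $O(n)$ vectors, but it computes a stepsize from inner products involving all the scenarios.

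The authors of [11] stress two features of APH: its guarantee is deterministic, and its storage is linear in $n$, whereas another derivation they considered would have needed quadratic storage. One would like to know whether a method with the simple form of PH can have both features.

This paper shows that it cannot, and finds the exact price of the deterministic guarantee. We divide the scenarios among $r$ workers and consider all *linear schemes*: an activated worker solves each of its scenarios once, and every other operation is a linear combination with fixed scalar coefficients. We call such a scheme *order-free* if its memory converges, and its subproblem solutions converge to a minimizer, from every starting point and along every periodic order containing all the workers. Our main result, Theorem 4, is that the least number of vectors stored by an order-free linear scheme is

$$r(n-1).$$

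Each independently scheduled worker thus costs one full copy of the minimal synchronous memory. The lower bound uses only quadratic programs with at most three first-stage variables, and no delays. The matching method handles general finite-dimensional convex problems with primal-dual solutions, under the same scheduling conditions as APH.

It follows that when $r\ge2$ and $n\ge3$, no choice of coefficients gives the guarantee of APH to a linear scheme with the storage of PH. It also follows that the computed stepsize of APH is essential when $r\ge4$ and $n\ge5$, since fixing it and the penalties at constant values yields a linear scheme with $3n$ vectors. As a by-product, we show that randomized PH can diverge exponentially in plain round-robin order, for every $n\ge3$ and every relaxation parameter in $(0,2)$.

The lower bound concerns linear schemes only. It does not apply to methods with data-dependent or time-varying coefficients. Nor does it apply to methods with control state, which could impose a fixed order by ignoring every worker except the next in line.

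The proof shows that an order-free scheme must maintain a clock within its vector memory. The clock stalls whenever any worker is absent, and a linear system needs $r$ variables to behave in this way. Moreover, all $n-1$ independent Lagrange multipliers must advance according to the same clock, and each needs its own copy of it.

## 2 Related Work

The study of the storage, or *lifting*, of linear resolvent splittings began with Ryu [21], who proved that three monotone operators require two stored vectors. Malitsky and Tam [14] proved that $n$ operators require $n-1$ vectors when each resolvent is evaluated once per iteration, and attained this bound. These are the closest earlier results, and our model adapts theirs. Our value for $r=1$ is theirs, which they obtain without assuming convergence. Morin, Banert, and Giselsson [15] extended the theory to forward steps, and [4, 10, 22] develop distributed schemes of this type. These lifting bounds concern a prescribed order of evaluation. We know of no earlier bound that accounts for an uncontrolled order.

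Randomized coordinate versions of Douglas-Rachford splitting were analyzed in [9, 12, 16], and underlie [1]. APH derives from the projective splitting framework of Combettes and Eckstein [8].

It is well known that particular algorithms can fail in particular orders. Chazan and Miranker [5] characterized the linear iterations that converge under chaotic relaxation, and Chen, He, Ye, and Yuan [6] showed that the cyclic multi-block ADMM can diverge. Chow, Wu, and Yin [7] obtained convergence of cyclic coordinate updates for general nonexpansive maps by using diminishing stepsizes. The difficulty in our setting is that the scheme, including all of its auxiliary variables, is arbitrary.

Our upper bound applies a relay construction to the reduced product-space splitting of Campoy [3]. Its convergence proof adapts the maximum-norm technique of Tseng, Bertsekas, and Tsitsiklis [23]. The lower bound uses three classical tools: first-order perturbation theory [13], Burnside's theorem together with the standard bounded-trace argument [17], and the Hankel matrix of a function on words [2].

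## 3 Notation and Problem Setup

Let $n\ge2$. Minimizing out the second-stage variables and absorbing the scenario probabilities into the costs, we write a two-stage convex stochastic program as

$$\min_{x\in\mathbb R^m}\ \sum_{i=1}^n f_i(x), \tag{1}$$

where we assume that the $f_i$ are closed proper convex. A *primal-dual solution* consists of $x$ and $y_i\in\partial f_i(x)$ with $\sum_i y_i=0$. A scenario subproblem evaluates

$$\operatorname{prox}_{\gamma f_i}(q)=\arg\min_x\Big\{f_i(x)+\tfrac1{2\gamma}\|x-q\|^2\Big\}.$$

Fix a partition of $1..n$ into nonempty sets $G_1,\dots,G_r$, where $G_j$ contains the scenarios of worker $j$. The memory is a matrix $s\in\mathbb R^{d\times m}$ whose rows are the $d$ stored vectors.

**Definition 1** *A* linear scheme *with $d$ vectors has one routine for each worker $j$. The routine visits the indices $i\in G_j$ once each, in a fixed order, computing*

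$$q_i=c_i^\top s+\sum_{i'\in G_j\text{ visited before }i}a_{ii'}x_{i'},\qquad x_i=\operatorname{prox}_{\gamma_if_i}(q_i). \tag{2}$$

*It then replaces $s$ by*

$$M_js+\sum_{i\in G_j}b_ix_i. \tag{3}$$

*Here $q_i$ and $x_i$ are row vectors. The coefficients $M_j\in\mathbb R^{d\times d}$, $b_i,c_i\in\mathbb R^d$, $a_{ii'}\in\mathbb R$, and $\gamma_i>0$ are constants independent of $m$ and of the $f_i$.*

We call $x_i$ an *output* and $y_i=(q_i-x_i)/\gamma_i\in\partial f_i(x_i)$ its *multiplier*.

A *word* is a finite, possibly empty, sequence of workers. The word $vw$ consists of $v$ followed by $w$. A word is *complete* if it contains every worker, and $u$ always denotes the complete word $12\cdots r$. Given maps $A_1,\dots,A_r$ and a word $v=j_1\cdots j_k$, we write $A_v=A_{j_k}\circ\dots\circ A_{j_1}$. The spectral radius is denoted by $\operatorname{spr}$.

A *test problem* is an instance of (1) that has a minimizer, has $m\le3$, and in which each $f_i$ is the sum of a convex quadratic and a proper polyhedral convex function. Such problems can be written as two-stage convex quadratic programs, and they have primal-dual solutions by [19, Theorem 23.8].

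**Definition 2** *A linear scheme is* order-free *if the following holds for every test problem, every initial memory, and every complete word $w$: when the routines are executed one at a time in the order $www\cdots$, the memory converges and the sequence of all outputs converges to a minimizer.*

For the upper bound, we allow the more general schedules of [11]. At iteration $k$, a set $I_k\subseteq1..r$ of workers is active, and worker $j\in I_k$ uses information from iteration $\sigma(j,k)\in0..k$.

**Assumption 3** *There are integers $W\ge1$ and $D\ge0$ such that every worker is active at least once in any $W$ consecutive iterations, and $k-\sigma(j,k)\le D$ whenever $j\in I_k$.*

**Theorem 4** *Let $n\ge2$, and fix any partition of the scenarios among $r$ workers.*

1. *Every order-free linear scheme has $d\ge r(n-1)$.*
2. *There is an order-free linear scheme with $d=r(n-1)$. For any $m$, any problem (1) with a primal-dual solution, any initial memory, and any schedule satisfying Assumption 3, its memory converges and its outputs converge to a minimizer. Its coefficients do not depend on $W$ or $D$.*

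Sections 4 and 5 prove the second assertion, and Sections 6 and 7 prove the first.

## 4 A General Asynchronous Relay Method

Let $S_1,\dots,S_r$ be nonexpansive maps on a finite-dimensional Euclidean space, with worker indices taken modulo $r$. A *cycle* is a tuple $(z_1,\dots,z_r)$ such that $z_j=S_j(z_{j-1})$ for all $j$. In Algorithm 1, each worker owns one register and reads the register of its predecessor.

> **Algorithm 1: Abstract relay method.** Start with any $z_1^0,\dots,z_r^0$. For $k=0,1,\dots$, set
>
> $$z_j^{k+1}=\begin{cases}\tfrac12z_j^k+\tfrac12S_j\big(z_{j-1}^{\sigma(j,k)}\big),&j\in I_k,\\ z_j^k,&j\notin I_k.\end{cases}$$

**Proposition 5** *If a cycle exists and Assumption 3 holds, then the iterates of Algorithm 1 converge to a cycle.*

**Proof.** Let $z^*$ be any cycle, and define

$$V_k=\max\big\{\|z_j^l-z_j^*\|^2\ \big|\ j\in1..r,\ \max\{0,k-D\}\le l\le k\big\}.$$

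For $j\in I_l$, nonexpansiveness and the parallelogram law give

$$\|z_j^{l+1}-z_j^*\|^2\le\tfrac12\|z_j^l-z_j^*\|^2+\tfrac12\|z_{j-1}^{\sigma(j,l)}-z_{j-1}^*\|^2-\|z_j^{l+1}-z_j^l\|^2. \tag{4}$$

Hence $V_k$ is nonincreasing, with some limit $V_\infty$.

Fix $k$ and put $\delta_j^l=V_k-\|z_j^l-z_j^*\|^2$, which is nonnegative for $l\ge\max\{0,k-D\}$. For $l\ge k$, inequality (4) shows that $\delta_j^{l+1}\ge\frac12\delta_j^l$ for every $j$, and that $\delta_j^{l+1}\ge\frac12\delta_{j-1}^{\sigma(j,l)}$ for $j\in I_l$.

We claim that, for $t\in0..(r-1)$,

$$\delta_{j+t}^l\ge2^{-(l-k-1)}\delta_j^{k+1}\qquad\text{whenever } l\ge l_t:=k+1+t(W+D).$$

The case $t=0$ is immediate. If the claim holds for $t$, then worker $j+t+1$ is active at some iteration between $l_t+D$ and $l_t+D+W-1$, and it reads information from iteration $l_t$ or later. The two inequalities above then give the claim for $t+1$.

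With $L=1+r(W+D)$, the claim and (4) yield

$$2^L(V_k-V_{k+L})\ \ge\ V_k-\|z_j^{k+1}-z_j^*\|^2\ \ge\ \|z_j^{k+1}-z_j^k\|^2 .$$

Letting $k\to\infty$, we find that $\|z_j^k-z_j^*\|^2\to V_\infty$ for every $j$, and that $z^{k+1}-z^k\to0$.

For $j\in I_l$ we have $S_j(z_{j-1}^{\sigma(j,l)})-z_j^l=2(z_j^{l+1}-z_j^l)$. Assumption 3 therefore implies that $S_j(z_{j-1}^k)-z_j^k\to0$, so every limit point of the bounded sequence $\{z^k\}$ is a cycle. Choosing $z^*$ to be such a limit point gives $V_\infty=0$. □

## 5 Deriving an Algorithm for Stochastic Programs

Number the scenarios so that $n\in G_r$, and choose any $\gamma>0$. On tuples $q=(q_1,\dots,q_{n-1})\in(\mathbb R^m)^{n-1}$, consider the following operations, which are the reflections underlying [3].

R1. For $i<n$, compute $x_i=\operatorname{prox}_{\gamma f_i}(q_i)$ and replace $q_i$ by $2x_i-q_i$.

R2. Compute $x_n=\operatorname{prox}_{\gamma f_n/(n-1)}(\bar q)$, where $\bar q$ is the mean of the $q_i$, and replace every $q_i$ by $2x_n-q_i$.

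For $j<r$, let $S_j$ apply R1 for each $i\in G_j$. Let $S_r$ apply R1 for each $i\in G_r\setminus\{n\}$ and then apply R2.

**Proposition 6** *With these maps, Algorithm 1 has the properties asserted in Theorem 4(2).*

**Proof.** There are $r$ registers of $n-1$ vectors each, and without delays an activation has the form (2)-(3).

Operation R1 is nonexpansive because proximal maps are firmly nonexpansive. For two inputs to R2, with differences denoted by $\Delta$, we have

$$\sum_{i<n}\langle\Delta q_i,\Delta x_n\rangle=(n-1)\langle\Delta\bar q,\Delta x_n\rangle\ge(n-1)\|\Delta x_n\|^2,$$

so R2 is also nonexpansive.

Cycles correspond to fixed points $q$ of $S_r\circ\dots\circ S_1$. This composition maps $q_i$ to $q_i+2(x_n-x_i)$, so $q$ is fixed exactly when all the $x_i$ equal some $x$. In that case the multipliers satisfy

$$y_n=\gamma^{-1}\sum_{i<n}\big((2x-q_i)-x\big)=-\sum_{i<n}y_i,$$

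so $(x,y)$ is a primal-dual solution. Conversely, a primal-dual solution gives the fixed point $q_i=x+\gamma y_i$.

Proposition 5 now gives convergence of the memory, and continuity of the proximal maps gives convergence of the outputs. Repeating a complete word satisfies Assumption 3, so the scheme is order-free. □

## 6 The Structure of Order-Free Schemes

Throughout this section and the next, we fix an order-free scheme with the least possible $d$. Let $\mathbf 1\in\mathbb R^n$ be the vector of ones, and let $Y=\{y\in\mathbb R^n\mid\mathbf 1^\top y=0\}$. We take $m=1$ unless stated otherwise. For larger $m$, the linear relations below apply to each column of the memory.

The result of routine $j$ is linear in $s$ and the outputs $\xi_i$. Substituting $\xi_i=q_i-\gamma_i\eta_i$ successively in (2) shows that it is also linear in $s$ and the multipliers $\eta_i$. We may therefore write it in two ways:

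$$M_js+B_j\xi=N_js+C_j\eta. \tag{5}$$

Here $B_j,C_j\in\mathbb R^{d\times n}$ have zero columns outside $G_j$. We will run the routines formally with *prescribed outputs* $\xi$ or *prescribed multipliers* $\eta$. Along a word $v$, these runs produce affine maps $s\mapsto M_vs+B_v\xi$ and $s\mapsto N_vs+C_v\eta$, which defines $B_v$ and $C_v$.

### 6.1 Stationary Points and Drifts

Call $(s,\xi)$ *stationary* if $M_js+B_j\xi=s$ for all $j$. Its multipliers $y_i=(q_i-\xi_i)/\gamma_i$ depend linearly on $(s,\xi)$.

**Proposition 7** *There are a vector $e\ne0$ and an injective linear map $E:Y\to\mathbb R^d$ such that the stationary pairs are exactly $(xe+Ey,\,x\mathbf 1)$ for $x\in\mathbb R$ and $y\in Y$. The multiplier vector of this pair is $y$.*

**Proof.** Let $(s,\xi)$ be stationary with multipliers $y$. For the functions $f_i(t)=y_it+\frac12(t-\xi_i)^2$, the scheme started at $s$ stays there and has outputs $\xi_i$. These must converge to the minimizer, so $\xi=x\mathbf 1$ for some $x$, and $y\in Y$.

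Conversely, given $x\in\mathbb R$ and $y\in Y$, run the scheme on $f_i(t)=y_it+\frac12(t-x)^2$. By continuity, the limit is stationary with outputs $x\mathbf 1$ and multipliers $y$.

It remains to prove that $(x,y)$ determines $s$. If it did not, some $s_0\ne0$ would satisfy $M_js_0=s_0$ and $c_i^\top s_0=0$ for all $j$ and $i$. The scheme would then descend to an order-free scheme on $\mathbb R^d/\mathbb Rs_0$, contradicting minimality. Thus $s=xe+Ey$ for some $e$ and $E$.

The map $E$ is injective because $(s,\xi)$ determines $y$. Also $e\ne0$, because zero memory and zero multipliers give zero outputs. □

In particular, the common fixed vectors of the $M_j$ form the space $EY$, and those of the $N_j$ form $\mathbb Re$. Furthermore,

$$N_jEy+C_jy=Ey\qquad(y\in Y). \tag{6}$$

If every $f_i$ is the indicator of $\{0\}$, the routines are the $M_j$. If every $f_i$ is zero, they are the $N_j$. In both cases, the memory must converge to a common fixed vector. For each complete word $w$, there are consequently linear maps $P_w:\mathbb R^d\to Y$ and $\ell_w:\mathbb R^d\to\mathbb R$ with

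$$M_w^k\to EP_w,\qquad N_w^k\to e\,\ell_w\qquad(k\to\infty). \tag{7}$$

It follows that $P_wE=I$ and $P_wM_w=P_w$, and that $I-M_w$ is invertible on $\ker P_w$. The corresponding statements hold for $e$, $\ell_w$, and $N_w$.

By (6), $\ell_wC_w$ vanishes on $Y$. We may thus define a *primal drift* $\alpha_w\in\mathbb R$ and a *dual drift* $\Lambda_w:Y\to Y$ by

$$\ell_wC_w\eta=-\alpha_w\mathbf 1^\top\eta\quad(\eta\in\mathbb R^n),\qquad P_wB_w\xi=-\Lambda_w\xi\quad(\xi\in Y). \tag{8}$$

The first measures how quickly the decision moves when the multipliers are unbalanced. The second measures how quickly the multipliers move when the scenarios disagree.

**Proposition 8** *For every complete word $w$, we have $\alpha_w\ne0$, and $\Lambda_w$ is invertible.*

**Proof.** If $\alpha_w=0$, some $s$ satisfies $N_ws+C_w\mathbf 1=s$. For large $K$, the resulting periodic run with all multipliers equal to 1 is an actual run for $f_i(t)=|t+K|$. Its outputs stay away from the minimizer $-K$, which is a contradiction.

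If $\Lambda_w\xi=0$ for some nonzero $\xi\in Y$, some $s$ satisfies $M_ws+B_w\xi=s$. For large $K$, the resulting periodic run with outputs $\xi$ is an actual run for $f_i(t)=K|t-\xi_i|$. Since the $\xi_i$ are not all equal, the outputs do not converge. □

### 6.2 All Orders Induce the Same Metric

We now couple the two drifts using nearly parallel hyperplanes. Let $l\in\{1,2\}$, and let $\Xi\in\mathbb R^{n\times l}$ have linearly independent columns in $Y$ and rows $\Xi_i$. Take $m=l+1$, and let $f_i$ be the indicator of

$$\{(a,t)\in\mathbb R^l\times\mathbb R\mid t=\epsilon\,\Xi_ia\}. \tag{9}$$

The routines are linear maps $T_j(\epsilon)$, analytic in $\epsilon$. Definition 2 requires that $\operatorname{spr}T_w(\epsilon)\le1$ for every complete $w$.

Write the memory as $(S,s)$, where $s$ is its last column. For $a\in\mathbb R^l$ and $y\in Y$, define

$$\iota(a,y)=(ea^\top,Ey),\qquad \pi_w(S,s)=\big((\ell_wS)^\top,P_ws\big),$$

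$$K_w(a,y)=\big(\alpha_w\Xi^\top y,\ -\Lambda_w\Xi a\big).$$

Note that $\pi_w\iota=I$ for every complete $w$.

**Proposition 9** *For complete $w$ and $t>0$, we have $T_w(\epsilon)^{\lceil t/\epsilon\rceil}\to\iota\exp(tK_w)\pi_w$ as $\epsilon\downarrow0$.*

**Proof.** We have $T_w(0)(S,s)=(N_wS,M_ws)$, so $T_w(0)^k\to\iota\pi_w$ by (7).

Start the scheme at $\iota(a,y)$. When $\epsilon=0$, every solve of scenario $i$ has output $(a,0)$ and multiplier $(0,y_i)$. For small $\epsilon$, each output lies in (9), so its last coordinate is $\epsilon\Xi_ia+O(\epsilon^2)$. Each multiplier is normal to (9), so its first $l$ coordinates are $-\epsilon y_i\Xi_i+O(\epsilon^2)$. By (5),

$$T_w(\epsilon)\iota(a,y)=\big(ea^\top-\epsilon\,C_w\operatorname{diag}(y)\Xi,\ \ Ey+\epsilon B_w\Xi a\big)+O(\epsilon^2).$$

Together with (8), this gives $\pi_wT_w'(0)\iota=K_w$.

The spectral projector of $T_w(\epsilon)$ for the eigenvalues near 1 is analytic in $\epsilon$ [13, Chapter II]. Its range is therefore parametrized by an analytic map $\iota(\epsilon)$ with $\iota(0)=\iota$ and $\pi_w\iota(\epsilon)=I$. Since $\pi_wT_w(0)=\pi_w$, the restriction of $T_w(\epsilon)$ to this range is represented by

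$$\pi_wT_w(\epsilon)\iota(\epsilon)=I+\epsilon K_w+O(\epsilon^2).$$

The $\lceil t/\epsilon\rceil$-th power of this matrix tends to $\exp(tK_w)$. The other eigenvalues remain in a fixed disk of radius less than 1, so their contribution tends to zero. □

**Proposition 10** *There is a single symmetric positive definite map $H:Y\to Y$ such that $\Lambda_w=\alpha_wH$ for all complete words $w$.*

**Proof.** Put $H_w=\Lambda_w/\alpha_w$. Under the surjection $(a,y)\mapsto(a,\Xi^\top y)$, the map $K_w$ induces

$$\bar K_w=\alpha_w\begin{pmatrix}0&I\\-\Xi^\top H_w\Xi&0\end{pmatrix}.$$

Its eigenvalues are $\pm\alpha_w\sqrt{-\mu}$, where $\mu$ ranges over the eigenvalues of $\Xi^\top H_w\Xi$. If some $\mu$ lay outside $[0,\infty)$, then $K_w$ would have an eigenvalue with positive real part. Proposition 9 would give $\operatorname{spr}T_w(\epsilon)>1$ for small $\epsilon>0$, which is impossible.

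Taking $l=1$ shows that $\xi^\top H_w\xi\ge0$ on $Y$. Suppose that $H_w$ is not symmetric. Choose a plane on which its skew part is nonzero, and a basis $\Xi$ of this plane that diagonalizes its symmetric part. Then

$$\Xi^\top H_w\Xi=\begin{pmatrix}h_1&\omega\\-\omega&h_2\end{pmatrix},\qquad h_1,h_2\ge0,\quad\omega\ne0.$$

Scaling the two basis vectors by $c$ and $1/c$ makes the discriminant of the characteristic polynomial $(c^2h_1-c^{-2}h_2)^2-4\omega^2$. This is negative for a suitable $c>0$, giving a nonreal $\mu$. Hence $H_w$ is symmetric, and it is positive definite by Proposition 8.

Finally, take $l=1$ and $\Xi=\xi\ne0$, and put $h_w=\xi^\top H_w\xi>0$. After a quarter period $t_w>0$,

$$\exp(t_w\bar K_w)=\pm\begin{pmatrix}0&h_w^{-1/2}\\-h_w^{1/2}&0\end{pmatrix}.$$

The eigenvalues of $\exp(t_w\bar K_w)\exp(t_u\bar K_u)$ thus have moduli $(h_w/h_u)^{\pm1/2}$. Applying Proposition 9 to both factors of the complete word $u^{\lceil t_u/\epsilon\rceil}w^{\lceil t_w/\epsilon\rceil}$ shows that neither modulus exceeds 1. Hence $h_w=h_u$ for every $\xi$, and so $H_w=H_u$. □

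### 6.3 The Clock

We next extend Proposition 10 to arbitrary words, by measuring the extra progress made when a word is inserted into a long round-robin run. From now on, the maps $B_v$ are restricted to $Y$.

Fix $\eta\in\mathbb R^n$ with $\mathbf 1^\top\eta=1$. By (7) and (8), there are a unique linear map $F:Y\to\ker P_u$ and a unique vector $g\in\ker\ell_u$ satisfying

$$M_uF+B_u=F-E\Lambda_u,\qquad N_ug+C_u\eta=g-\alpha_ue. \tag{10}$$

For any word $v$, define

$$\Gamma(v)=-P_u(M_vF+B_v),\qquad \beta(v)=-\ell_u(N_vg+C_v\eta). \tag{11}$$

We call $\beta$ the *clock* of the scheme.

**Proposition 11** *The clock does not depend on the choice of $\eta$, and $\Gamma(v)=\beta(v)H$ for every word $v$.*

**Proof.** Put $w=vu^k$, $Z=M_vF+B_v$, and $\Delta_k=M_u^k-EP_u$, so that $\Delta_k\to0$. By (10),

$$M_wF+B_w=F-kE\Lambda_u+M_u^k(Z-F).$$

Apply $P_w$, using $P_wM_w=P_w$, $P_wE=I$, and $P_uF=0$. This gives

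$$\Lambda_w=k\Lambda_u+\Gamma(v)-P_w\Delta_k(Z-F).$$

Moreover, $P_w=P_wM_u^kM_v=P_uM_v+P_w\Delta_kM_v$, so $P_w$ remains bounded as $k\to\infty$. Therefore

$$\Gamma(v)=\lim_{k\to\infty}(\Lambda_{vu^k}-k\Lambda_u).$$

The same calculation, with $N,C\eta,g,e,\ell$ in place of $M,B,F,E,P$, gives

$$\beta(v)=\lim_{k\to\infty}(\alpha_{vu^k}-k\alpha_u).$$

This expression does not involve $\eta$, and Proposition 10 completes the proof. □

**Proposition 12** *Fix a worker $j$ and words $v',v''$. Then $\beta(v'vv'')$ is bounded as $v$ ranges over the words that omit $j$.*

**Proof.** Choose $i\in G_j$, and let $\eta$ be the $i$-th unit vector. For $\epsilon\ge0$, take $f_i(t)=\frac\epsilon2t^2$ and let all the other functions be zero. In this proof, $T_w(\epsilon)$ denotes the linear map of the word $w$ for this problem. It is analytic near $\epsilon=0$, and (5) gives

$$T_w(0)=N_w,\qquad T_w'(0)e=C_w\eta.$$

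If $v$ omits $j$, then $T_v(\epsilon)=N_v$ for all $\epsilon$.

Consider the set

$$\mathcal B=\Big\{X\in\mathbb R^{d\times d}\ \Big|\ \sup_{v\text{ omitting }j}|\operatorname{tr}(N_vX)|<\infty\Big\}.$$

It is a linear subspace of a finite-dimensional space, and hence closed. It contains $T_w(\epsilon)$ for every complete $w$ and every $\epsilon\ge0$, because $N_vT_w(\epsilon)=T_{wv}(\epsilon)$ has spectral radius at most 1.

By (7), $T_u(\epsilon)$ has a simple eigenvalue $\lambda(\epsilon)$ near 1. Choose analytic right and left eigenvectors $e(\epsilon)$ and $\ell(\epsilon)$ with $\ell_ue(\epsilon)=\ell(\epsilon)e(\epsilon)=1$. Then $e(0)=e$, $\ell(0)=\ell_u$, and $\ell_ue'(0)=\ell'(0)e=0$. Differentiating the eigenvector equation gives

$$N_ue'(0)+C_u\eta=e'(0)+\lambda'(0)e.$$

Applying $\ell_u$ shows that $\lambda'(0)=-\alpha_u$, so $e'(0)=g$ by (10).

The spectral projector $e(\epsilon)\ell(\epsilon)$ is a polynomial in $T_u(\epsilon)$ with no constant term. Hence

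$$X(\epsilon)=T_{v'}(\epsilon)\,e(\epsilon)\ell(\epsilon)\,T_{v''}(\epsilon)$$

belongs to $\mathcal B$ for small $\epsilon\ge0$, and so $X'(0)\in\mathcal B$. For $v$ omitting $j$,

$$\operatorname{tr}\big(N_vX'(0)\big)=\frac{d}{d\epsilon}\Big[\ell(\epsilon)T_{v'vv''}(\epsilon)e(\epsilon)\Big]_{\epsilon=0}=\ell_u\big(N_{v'vv''}g+C_{v'vv''}\eta\big).$$

The right side is $-\beta(v'vv'')$, which is therefore bounded. □

## 7 Counting the Stored Vectors

To measure the memory needed by the clock, we average the routines using a probability vector $p\in\mathbb R^r$. A statement holds for *generic* $p$ if it holds outside the zero set of some polynomial that does not vanish identically on the probability simplex. Finitely many such statements hold simultaneously for some $p$.

We need the following fact, whose proof is deferred to Appendix A.

**Proposition 13** *Let $A_1,\dots,A_r$ be linear maps on a finite-dimensional space, with $\operatorname{spr}A_w<1$ for every complete word $w$. Then $I-\sum_jp_jA_j$ is invertible for generic $p$.*

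Let $\mathcal V$ be the linear span of the functions $v\mapsto\beta(v'v)$, as $v'$ ranges over all words. By (11), it is finite dimensional.

**Proposition 14** *We have $\dim\mathcal V\ge r+1$.*

**Proof.** Define linear maps $R_j$ on $\mathcal V$ by $(R_j\phi)(v)=\phi(jv)$, and put

$$Q(p)=\sum_{j=1}^rp_j(R_j-I)\qquad(p\in\mathbb R^r).$$

By (10), $\beta(uv)=\beta(v)+\alpha_u$. Since $\alpha_u\ne0$, the constant function $1$ belongs to $\mathcal V$, and it is fixed by every $R_j$.

*Step 1: if $p\ge0$ has a zero entry, then $1$ is not in the range of $Q(p)$.*

This is clear for $p=0$, so assume that $p$ is a probability vector with $p_j=0$. The functions $\beta(v'\,\cdot)$ span $\mathcal V$, and evaluations at words $v''$ span its dual. Proposition 12 therefore shows that the maps $R_v$, for $v$ omitting $j$, are uniformly bounded. The powers of $I+Q(p)$ are convex combinations of these maps, so they too are bounded. But $Q(p)\phi=1$ would imply $(I+Q(p))^k\phi=\phi+k$.

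*Step 2: for generic $p$, the function $1$ is in the range of $Q(p)$.*

Let $\tau_j(s)=N_js+C_j\eta$, and let $\mathcal A$ be the affine hull of the points $\tau_v(g)$ over all words $v$. It is invariant under each $\tau_j$, and its direction space $\mathcal A_0$ contains $e$ by (10). For $s\in\mathcal A$, the function $\phi_s(v)=-\ell_u\tau_v(s)$ belongs to $\mathcal V$ and depends affinely on $s$. It satisfies

$$R_j\phi_s=\phi_{\tau_j(s)},\qquad \phi_{s-ae}=\phi_s+a\quad(a\in\mathbb R).$$

By (7), Proposition 13 applies to the maps induced by the $N_j$ on $\mathcal A_0/\mathbb Re$. For generic $p$, the affine map $\sum_jp_j\tau_j$ thus has a fixed point in $\mathcal A$ modulo $\mathbb Re$. In other words,

$$\sum_jp_j\tau_j(s)=s-ae \tag{12}$$

for some $s\in\mathcal A$ and $a\in\mathbb R$. Then $Q(p)\phi_s$ is the constant $a$, and it remains to show that $a\ne0$.

Let $L_j$ be the linear map of routine $j$ when every $f_i(t)=\frac12t^2$. For this problem, the memory converges to a stationary point with zero outputs and multipliers, which is $0$ by Proposition 7. By Proposition 13, we may also assume that $I-\sum_jp_jL_j$ is invertible.

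Suppose that $a=0$. Run each routine separately from $s$ with prescribed multipliers $\eta$, and let $\xi_i$ be the resulting outputs. For the functions

$$f_i(t)=\eta_it+\tfrac12(t-\xi_i)^2,$$

routine $j$ is an affine map with linear part $L_j$, and it sends $s$ to $\tau_j(s)$. Since the scheme is order-free, these affine maps have a common fixed point $s^*$. Equation (12) gives

$$\Big(I-\sum_jp_jL_j\Big)(s-s^*)=0,$$

so $s=s^*$. Thus $(s,\xi)$ is stationary with multipliers $\eta\notin Y$, contradicting Proposition 7.

*Step 3: counting dimensions.*

Let $\kappa$ be the maximum, over $p\in\mathbb R^r$, of the rank of $Q(p)$ followed by the quotient map $\mathcal V\to\mathcal V/\mathbb R1$. By homogeneity, this maximum is attained for generic probability vectors. Step 2 therefore gives some $p$ with $\operatorname{rank}Q(p)=\kappa+1$. Step 1 gives $\operatorname{rank}Q(p)\le\kappa$ on every facet of the nonnegative orthant.

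Some minor of $Q(p)$ of order $\kappa+1$ is thus a nonzero polynomial of degree $\kappa+1$ that vanishes on all $r$ facets. It is divisible by $p_1p_2\cdots p_r$, so $\kappa+1\ge r$. Since $Q(p)$ always annihilates the constants, $\dim\mathcal V\ge\kappa+2\ge r+1$. □

**Proof of Theorem 4(1).** By Proposition 14, there are words $v'_0,\dots,v'_r$ and $v''_0,\dots,v''_r$ for which the matrix with entries $\beta(v'_av''_b)$, in row $b$ and column $a$, is nonsingular. By Proposition 11, the corresponding block matrix with entries $\Gamma(v'_av''_b)$ is its Kronecker product with $H$. This block matrix therefore has rank $(r+1)(n-1)$.

On the other hand, (11) factors each block as

$$\Gamma(v'_av''_b)=-P_u\begin{bmatrix}M_{v''_b}&B_{v''_b}\end{bmatrix}\begin{bmatrix}M_{v'_a}F+B_{v'_a}\\ I\end{bmatrix}.$$

The entire block matrix thus factors through $\mathbb R^d\times Y$, which has dimension $d+n-1$. Consequently,

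$$d+n-1\ge(r+1)(n-1),$$

which is the bound $d\ge r(n-1)$. □

## 8 Randomized Progressive Hedging in Round-Robin Order

Theorem 4 does not say which order defeats a given scheme. For randomized PH, the simplest order already does so.

With $n$ equally likely scenarios and one scenario per worker, the method of [1], with a relaxation parameter $\theta$, stores $z_1,\dots,z_n$. Writing $\bar z$ for their mean, it processes scenario $i$ by

$$x_i=\operatorname{prox}_{\gamma f_i}(2\bar z-z_i),\qquad z_i\leftarrow z_i+\theta(x_i-\bar z). \tag{13}$$

**Proposition 15** *For every $n\ge3$, $\gamma>0$, and $\theta\in(0,2)$, there are strongly convex quadratics $f_1,\dots,f_n$ in at most three variables for which (13), executed in the order $1,\dots,n,1,\dots,n,\dots$, diverges exponentially from almost every starting point.*

**Proof.** The pairs $(x\mathbf 1-\gamma y,\,x\mathbf 1)$ are stationary with multipliers $y\in Y$, so take $e=\mathbf 1$ and $Ey=-\gamma y$.

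We first verify (7) for $w=u$. The map $M_i$ fixes $Y$ pointwise and multiplies $\bar z$ by $1-\theta/n$, which gives the first limit. The map $N_i$ fixes $\mathbf 1$ and decreases $\sum_k(z_k-\bar z)^2$ by

$$\theta\big(2-\theta(1-1/n)\big)(z_i-\bar z)^2.$$

A full round is therefore a strict contraction on $\mathbb R^n/\mathbb R\mathbf 1$, which gives the second limit. Hence the drifts (8) are defined for $u$, and the proof of Proposition 9 applies.

If $\alpha_u$ were zero, a round with all multipliers equal to 1 would fix some $z$. Each coordinate is updated only once, so every update would vanish. This would give $\bar z-z_i=\gamma$ for all $i$, which is impossible.

Now prescribe outputs $\xi\in Y$, and start a round at $z=F\xi$, with $F$ as in (10). The round changes $z$ by $\delta=\gamma\Lambda_u\xi\in Y$, and (13) gives

$$\xi=\bar z\,\mathbf 1+\big(\theta^{-1}I+n^{-1}U\big)\delta,$$

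where $U$ has ones below the diagonal and zeros elsewhere. It follows that $\Lambda_u$ is invertible, and that the bilinear form of its inverse is the restriction to $Y$ of that of $\gamma(\theta^{-1}I+n^{-1}U)$. For $y=(1,-1,0,\dots,0)^\top$ and $y'=(0,1,-1,0,\dots,0)^\top$, we have $y'^\top Uy=1$ but $y^\top Uy'=0$. Thus $\Lambda_u$ is not symmetric.

The symmetry argument in the proof of Proposition 10 now supplies hyperplanes (9) with $\operatorname{spr}T_u(\epsilon)>1$. Let $J_i$ be the orthogonal projections onto them. For small $c>0$, the matrices $(1-2c)J_i+cI$ are symmetric with spectrum in $(0,1)$, so they are the maps $\operatorname{prox}_{\gamma f_i}$ of strongly convex quadratics. By continuity, the spectral radius of a round still exceeds 1. □

## 9 Possible Further Work

Algorithm 1 establishes the minimal storage, but we make no claim about its speed. In an unfavorable order, information needs about $r$ rounds to travel around its ring of registers. It would be useful to know the best convergence rate available to order-free linear schemes.

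Two relaxations of the model also deserve study. One is to allow several solves of the same scenario within a routine, or a controller with fewer than $r$ states. The other is to require convergence only for a known value of $W$. Theorem 4 shows that every linear scheme with fewer than $r(n-1)$ vectors fails for some $W$, but it does not say how much such a scheme must be slowed down to tolerate a given one.

## References

[1] G. Bareilles, Y. Laguel, D. Grishchenko, F. Iutzeler, and J. Malick. Randomized progressive hedging methods for multi-stage stochastic programming. *Ann. Oper. Res.*, 295:535–560, 2020.

[2] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[3] R. Campoy. A product space reformulation with reduced dimension for splitting algorithms. *Comput. Optim. Appl.*, 83:319–348, 2022.

[4] K. Bredies, E. Chenchene, and E. Naldi. Graph and distributed extensions of the Douglas-Rachford method. *SIAM J. Optim.*, 34(2), 2024.

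[5] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.*, 2:199–222, 1969.

[6] C. Chen, B. He, Y. Ye, and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.*, 155:57–79, 2016.

[7] Y. T. Chow, T. Wu, and W. Yin. Cyclic coordinate-update algorithms for fixed-point problems: analysis and applications. *SIAM J. Sci. Comput.*, 39(4):A1280–A1300, 2017.

[8] P. L. Combettes and J. Eckstein. Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. *Math. Program.*, 168:645–672, 2018.

[9] P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.*, 25(2):1221–1248, 2015.

[10] M. N. Dao, M. K. Tam, and T. D. Truong. A general approach to distributed operator splitting. Preprint 2504.14987, arXiv, 2025.

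[11] J. Eckstein, J.-P. Watson, and D. L. Woodruff. Projective hedging algorithms for distributed optimization under uncertainty. Preprint, April 2022.

[12] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem. Asynchronous distributed optimization using a randomized alternating direction method of multipliers. In *52nd IEEE Conference on Decision and Control*, pages 3671–3676, 2013.

[13] T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

[14] Y. Malitsky and M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. *Math. Program.*, 201:231–262, 2023.

[15] M. Morin, S. Banert, and P. Giselsson. Frugal splitting operators: representation, minimal lifting, and convergence. *SIAM J. Optim.*, 34(2), 2024.

[16] Z. Peng, Y. Xu, M. Yan, and W. Yin. ARock: an algorithmic framework for asynchronous parallel coordinate updates. *SIAM J. Sci. Comput.*, 38(5):A2851–A2879, 2016.

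[17] H. Radjavi and P. Rosenthal. *Simultaneous Triangularization*. Springer, 2000.

[18] V. Lomonosov and P. Rosenthal. The simplest proof of Burnside's theorem on matrix algebras. *Linear Algebra Appl.*, 383:45–47, 2004.

[19] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[20] R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.*, 16(1):119–147, 1991.

[21] E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.*, 182:233–273, 2020.

[22] M. K. Tam. Frugal and decentralised resolvent splittings defined by nonexpansive operators. Preprint 2211.04594, arXiv, 2022.

[23] P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis. Partially asynchronous, parallel algorithms for network flow and other problems. *SIAM J. Control Optim.*, 28(3):678–710, 1990.

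## A Proof of Proposition 13

**Proof.** We must show that $\det(I-\sum_jp_jA_j)$ does not vanish identically on the simplex. This is trivial if the space has dimension zero.

Over $\mathbb C$, put the $A_j$ in simultaneous block triangular form, such that no diagonal block has a nontrivial common invariant subspace. The hypothesis passes to each diagonal block, and the determinant is the product of those of the blocks. It therefore suffices to treat a single block, of some size $b$.

If some $A_j=0$, the determinant equals 1 at the $j$-th vertex of the simplex. Assume from now on that every $A_j$ is nonzero.

Burnside's theorem [17, 18] states that a unital algebra of complex $b\times b$ matrices with no nontrivial invariant subspace is all of $\mathbb C^{b\times b}$. Hence the products $A_v$, including the empty product, span $\mathbb C^{b\times b}$. Because each $A_j$ is nonzero, every rank-one matrix can be written as

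$$X_rA_rX_{r-1}\cdots X_1A_1X_0$$

for suitable matrices $X_0,\dots,X_r$. Expanding these in the $A_v$ shows that the products $A_w$ with $w$ complete also span $\mathbb C^{b\times b}$.

For any word $v$ and any complete word $w$, the word $wv$ is complete, so $|\operatorname{tr}(A_vA_w)|\le b$. Since the trace pairing is nondegenerate, it follows that $K=\sup_v\|A_v\|$ is finite.

Now let $\bar A=r^{-1}\sum_jA_j$. Then $\bar A^k$ is the expectation of $A_v$ for a uniformly random word $v$ of length $k$. For fixed $l$, the probability that $v$ contains $u^l$ as a consecutive subword tends to 1. Therefore

$$\limsup_{k\to\infty}\|\bar A^k\|\le K^2\|A_u^l\|.$$

The right side tends to zero as $l\to\infty$. Thus $\bar A^k\to0$, and the determinant is nonzero at the uniform probability vector. □
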